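# Dantzig's Rule on Networks with Small Capacities Is Strongly Polynomial with One Budget and Exponential with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the size of the usage fees affects the number of pivots that Dantzig's rule needs on the budget-constrained minimum cost flow problem. The known bound is pseudo-polynomial in the costs, the fees, and the capacities. We show that the unmodified network simplex algorithm performs a number of pivots that is polynomial in the size of the graph and the largest capacity, whatever the costs, the fees, and the budget. In particular, it is strongly polynomial on unit-capacity networks, which include the linear relaxations of the budgeted shortest path and assignment problems. We also show that this fails for two budgets, where Dantzig's rule can need exponentially many pivots although every capacity equals two.

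## 1. Introduction

In this paper, we study Dantzig's pivoting rule for the *budget-constrained minimum cost flow problem*, in which each edge has a usage fee besides its cost and the total fee is limited. Let $\mathcal C$, $\mathcal U$, and $\mathcal B$ denote the largest absolute cost, capacity, and fee. Holzhauser, Krumke, and Thielen [9] proved that their network simplex algorithm with this rule performs $O(nm\,\mathcal{UB}\log(m\mathcal{CUB}))$ non-degenerate pivots and runs in $O(n^4m^2\,\mathcal{CUB}^2\log(m\mathcal{CUB}))$ time. The factor $\mathcal B$ has a concrete source: the budget can stop a pivot after about $1/(n\mathcal B)$ units of flow. Can such tiny steps keep Dantzig's rule busy for an exponential time, even when the capacities are small?

Without a budget, the situation is well understood. Zadeh [17] showed that the rule takes exponentially many pivots on networks with large capacities, and Disser and Mosis [4] give more recent lower bounds for other linear programs. Orlin [13] showed that the rule is strongly polynomial for shortest paths and assignments (see also [1]). Kitahara and Mizuno [12] bounded the number of vertices that it visits in terms of the ratio between the largest and the smallest positive entry of a basic solution. With a budget, this ratio grows with $\mathcal B$. Sanità [16] recently obtained polynomial pivot sequences on all 0/1-polytopes by a different rule, but a budget also destroys the 0/1 property.

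Simplex methods for singly constrained networks go back to the 1970s [5] (see also [2]), and the problem itself is solvable in strongly polynomial time by parametric search [10]. Two lines of work are close to our analysis. Post and Ye [14] and Hansen, Kaplan, and Zwick [8] proved that Dantzig's rule is strongly polynomial for deterministic Markov decision processes, and [8] applies this to minimum ratio cycles. Radzik [15] analyzed Newton's method for ratio problems, and Jüttner [11] analyzed the related method of Handler and Zang [7] for one budget. The latter methods solve an entire Lagrangian subproblem in each iteration, whereas a pivot exchanges a single edge. We borrow from these works the idea of counting the orders of magnitude that a quantity can take.

We show that the answer to our question depends on the number of budgets. Let
$$S:=\min\{\log(m\mathcal{CUB}),\; m\log(m\mathcal U)\}.$$
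With one budget, the algorithm of [9] performs $O(nm\,\mathcal US^4)$ non-degenerate pivots and $O(n^3m\,\mathcal US^5)$ pivots in total (Theorems 1 and 2). We know of no earlier bound for this rule that is polynomial even in the encoding length of the fees. The main observation is that, during a sequence of tiny steps, the nearest integral flow either stays the same or triples the amount by which it misses the budget. With two budgets, we construct networks with capacities two on which the rule performs $2^{\Omega(m)}$ non-degenerate pivots (Theorem 3).

## 2. Notation and Definitions

Let $G=(V,E)$ be a connected directed multigraph with $n$ nodes and $m\ge2$ edges, loops allowed. We are given integral supplies, integral capacities $1\le u_e\le\mathcal U$, and integral costs $c_e$ and fees $b_e$ of arbitrary sign, where $\mathcal C,\mathcal B\geq1$. Let $P$ be the polytope of flows that satisfy the supplies and capacities. We consider the problem
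$$\min\{c(x): x\in P,\ b(x)=B\},\qquad B\in\mathbb Z+\tfrac12. \tag{1}$$
This is the *transformed problem* on which the algorithm of [9] operates. An optimal basis for it yields an optimal flow for the original integral budget [9, Lemma 4].

A *basis structure* $(L,T,U,\bar e)$ consists of a spanning tree $T$, an edge $\bar e$ that closes a cycle $C$ with $b(C)\ne0$, and the sets $L$ and $U$ of the remaining edges, which are at their lower and upper bounds. All basis structures below are feasible. We write $\chi(C)$ for the signed incidence vector of $C$.

The *price* of the basis structure is $\lambda=-c(C)/b(C)$. The reduced costs $d_e$ are the usual reduced costs of $c+\lambda b$ with respect to $T$, and they vanish on $T\cup\{\bar e\}$. The *violation* of an edge is $-d_e$ for $e\in L$ and $d_e$ for $e\in U$. Dantzig's rule lets an edge of maximum violation $\Delta>0$ enter, with ties broken arbitrarily. If the flow on this edge changes by $\delta$, the cost falls by $\delta\Delta$. We call the pivot *degenerate* if $\delta=0$, *short* if $0<\delta<\frac14$, and *long* otherwise.

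The basic solution $x$ differs from an integral vector that satisfies the supplies by a multiple of $\chi(C)$. This multiple is not an integer because $b(x)\notin\mathbb Z$. After rounding it and orienting $C$ suitably, we have
$$x=v+\theta\chi(C),\qquad v\text{ integral},\quad 0<\theta\le\tfrac12 .$$
Since the bounds are integral, both $v$ and $v+\chi(C)$ lie in $P$. We call $v$ the *anchor* of $x$ and
$$\tau:=B-b(v)=\theta\, b(C)$$
its *defect*. The cycle $C$ consists exactly of the edges with fractional flow, so degenerate pivots change neither $C$ nor $\lambda$.

**Lemma 1.** *Let $x$ be a basic solution whose basis structure has maximum violation $\Delta>0$. Let $y,y'\in P$ satisfy $b(y)=b(y')$, and let $y'$ agree with $x$ on $L\cup U$. Then*
$$c(y')-c(y)\le\Delta\sum_{e\in L\cup U}|y_e-x_e|\le m\,\mathcal U\Delta .$$

*Proof.* The vector $y-y'$ is a circulation with fee zero, so its cost is $\sum_{e\in L\cup U}d_e(y_e-x_e)$. Each term is at least $-\Delta|y_e-x_e|$. ∎

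The *scales* of a set of numbers are the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain the absolute value of one of its elements. The next lemma is essentially due to Goemans (see [15]). We include a proof for completeness.

**Lemma 2.** *Let $w\in\mathbb Q^\nu$ with $\nu=O(m)$. Assume that, over a common denominator, its numerators have absolute value $(m\mathcal{CUB})^{O(1)}$. Let $Q=(m\mathcal U)^{O(1)}$. Then $\{w\cdot y:y\in\mathbb Z^\nu,\ \|y\|_1\le Q\}$ has $O(S)$ scales.*

*Proof.* The bound $O(\log(m\mathcal{CUB}))$ is immediate. For the other bound, pick a positive value from every second scale. This gives vectors $y^1,\dots,y^k$ with $w\cdot y^i\ge2\,w\cdot y^{i+1}>0$. Hence the system
$$(y^i-2y^{i+1})\cdot w'\ge0\quad(i<k),\qquad y^k\cdot w'\ge1$$
is feasible. By Cramer's rule, it has a solution with $\|w'\|_\infty\le(3Q+1)^\nu$. Thus $2^{k-1}\le y^1\cdot w'\le Q(3Q+1)^\nu$, and $k=O(m\log(m\mathcal U))$. ∎

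In particular, the fees of all cycles have $O(S)$ scales, and so do all defects. The lemma also applies to $w=c+\lambda b$ for the price $\lambda$ of any fixed basis structure.

## 3. Long and Short Pivots

We first count the long pivots. Each of them closes a fixed fraction of the optimality gap, so the main task is to bound the number of scales of the gap.

**Lemma 3.** *Dantzig's rule performs $O(m\,\mathcal US)$ long pivots.*

*Proof.* Let $z^*$ be the optimal value and $\lambda^*$ the price of an optimal basis structure. The affine function
$$g(y):=c(y)+\lambda^*(b(y)-B)-z^*$$
is non-negative on $P$. Consider a long pivot that starts at $x$, and let $\Gamma:=c(x)-z^*=g(x)$. The pivot gains at least $\Delta/4$, so together with Lemma 1 we obtain
$$\Delta/4\le\Gamma\le m\,\mathcal U\Delta .$$
It therefore gains at least $\Gamma/(4m\mathcal U)$, and only $O(m\mathcal U)$ long pivots start with $\Gamma$ in any one scale. It remains to show that these values of $\Gamma$ have $O(S)$ scales.

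Let $K:=4m\mathcal U$, so that $m\,\mathcal U\Delta\le K\Gamma$. With $v^+:=v+\chi(C)$, we have
$$\Gamma=(1-\theta)g(v)+\theta g(v^+),$$
and both summands are non-negative. We distinguish three cases. In the first two, we apply Lemma 2 to $w=(c+\lambda^*b,\ \lambda^*B+z^*)$, which has the common denominator $2b(C^*)$ for the cycle $C^*$ of the optimal basis structure.

*Case 1: $(1-\theta)g(v)\ge\Gamma/2$.* Then $\Gamma/2\le g(v)\le2\Gamma$, and the values $g(v)$ have $O(S)$ scales.

*Case 2: $\theta g(v^+)>\Gamma/2$ and $\theta\ge1/(16K)$.* The integer $a:=\lfloor16K\theta\rfloor$ lies in $[1,8K]$ and satisfies $a\,g(v^+)\le16K\Gamma\le4a\,g(v^+)$. The values $a\,g(v^+)$ again have $O(S)$ scales.

*Case 3: $\theta g(v^+)>\Gamma/2$ and $\theta<1/(16K)$.* Let $|\tau|\in[2^j,2^{j+1})$, and put
$$\eta:=\operatorname{sgn}(\tau)\,8K\,2^j,\qquad r:=1+\eta/\tau\in(4K+1,\,8K+1].$$
Since $r\theta<1$, the flow $y':=v+r\theta\chi(C)$ lies in $P$. It agrees with $x$ on $L\cup U$ and has fee $B+\eta$. Moreover,
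$$r\Gamma/2\le g(y')=(1-r\theta)g(v)+r\theta g(v^+)\le r\Gamma .$$
Let $F(\eta):=\min\{g(y):y\in P,\ b(y)=B+\eta\}$. Lemma 1 gives $g(y')-K\Gamma\le F(\eta)\le g(y')$, and hence
$$K\Gamma\le F(\eta)\le9K\Gamma .$$
So $\eta$ determines $\Gamma$ up to a factor of nine. Since $\eta$ depends only on the sign and the scale of $\tau$, it takes $O(S)$ values. ∎

A short pivot may gain an exponentially small fraction of the gap. We measure its progress by the anchor instead.

**Lemma 4.** *Let a short pivot with step $\delta$ lead from $x=v+\theta\chi(C)$ to $x'=v'+\theta'\chi(C')$. Then $\theta'=\delta$. If also $\theta<\frac14$, then $v'=v$ or the defects satisfy $|\tau'|>3|\tau|$.*

*Proof.* The entering edge $e$ moves from an integer by $\delta<\frac14$. Thus $e\in C'$, $\theta'=\delta$, and $v'_e=x_e$. Every other edge of $L\cup U$ keeps its integral flow. Hence $v'$ agrees with $x$, and so with $v$, on $L\cup U$.

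It follows that $v'-v$ is an integral circulation on $T\cup\{\bar e\}$, that is, $v'=v+j\chi(C)$ for an integer $j$. Therefore $\tau'=(\theta-j)\,b(C)$. If $j\ne0$ and $\theta<\frac14$, then $|\theta-j|\ge1-\theta>3\theta$. ∎

While the anchor stays fixed, the algorithm behaves like an approximate Newton method for a minimum ratio cycle in the residual network of the anchor.

**Lemma 5.** *Let $x^0,\dots,x^k$ be successive distinct basic solutions with the same anchor $v$, where $x^1,\dots,x^k$ are reached by short pivots. Then $k=O(nS^2)$.*

*Proof.* Write $x^i=v+\theta_i\chi(C_i)$. All these solutions have the same defect $\tau$, so $\theta_i=|\tau|/|b(C_i)|$. Group the indices $1,\dots,k$ by the scale of $b(C_i)$. There are $O(S)$ groups, and within a group the $\theta_i$ differ by a factor of at most two.

Fix a group, let $j$ be its largest index, and put $a_i:=c(x^i)-c(x^j)$. Let $i$ belong to the group, and let $\Delta_i$ be the violation in the pivot that leads to $x^i$. By Lemma 4, we have $a_{i-1}-a_i=\theta_i\Delta_i$. On the nonbasic edges before this pivot, $x^{i-1}$ agrees with $v$, while $x^j$ differs from $v$ by $\theta_j$ on at most $n$ edges. Lemma 1 yields
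$$a_{i-1}\le n\theta_j\Delta_i\le2n\,(a_{i-1}-a_i).$$
Thus $a_i$ shrinks by a factor of $1-\frac1{2n}$ or better from one member of the group to the next. Each scale therefore contains $a_i$ for only $O(n)$ members.

Now let $w:=c+\lambda_jb$, where $\lambda_j$ is the price at $x^j$. Since $b(x^i)=b(x^j)$ and $w(C_j)=0$, we have
$$a_i=w\cdot(x^i-x^j)=\theta_i\,w(C_i).$$
By Lemma 2, these values have $O(S)$ scales within the group. They are positive for $i<j$, so the group has $O(nS)$ members. ∎

**Theorem 1.** *For every starting basis and every choice of leaving edges, Dantzig's rule performs $O(nm\,\mathcal US^4)$ non-degenerate pivots on problem (1).*

*Proof.* Ignore the degenerate pivots and consider a maximal sequence of short pivots. After its first pivot, $\theta<\frac14$ holds throughout. By Lemma 4, every further change of the anchor at least triples $|\tau|$, so there are $O(S)$ such changes. By Lemma 5, the sequence has length $O(nS^3)$. By Lemma 3, there are $O(m\,\mathcal US)$ such sequences and long pivots. ∎

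## 4. Termination and Running Time

A basis structure is *strongly feasible* if every node can send a positive amount of flow to a fixed root along $T$. The leaving edge rule of [9, Lemma 5], which extends Cunningham's rule [3], preserves this property. Since the price is constant during degenerate pivots, we can count them by the argument used for shortest paths [13].

**Lemma 6.** *With strongly feasible basis structures, Dantzig's rule performs $O(n^2S)$ consecutive degenerate pivots.*

*Proof.* Let $T_0,\dots,T_k$ be the successive trees and $w:=c+\lambda b$. Let $h_i(p)$ be the $w$-cost of sending one unit from node $p$ to the root along $T_i$.

Suppose that the edge entering $T_i$ has violation $\Delta_i$ and is to carry additional flow from $p$ to $q$. No edge of $C$ blocks the pivot, since these edges have fractional flow. No edge on the tree path from $q$ to the root blocks it either, by strong feasibility. The leaving edge thus cuts off a subtree that contains $p$ but not $q$. The labels $h_i$ fall by $\Delta_i$ on this subtree and are unchanged elsewhere. So $\Phi_i:=\sum_p(h_i(p)-h_k(p))$ satisfies $\Phi_{i+1}\le\Phi_i-\Delta_i$ and $\Phi_k=0$.

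The path from a node to the root in $T_k$ can carry additional flow. Each of its edges therefore has reduced cost at least $-\Delta_i$ with respect to $T_i$ in the direction of the path. This gives $\Phi_i\le n^2\Delta_i$, and hence $\Phi_{i+1}\le(1-n^{-2})\Phi_i$. Finally, $\Phi_i=w\cdot y$ for an integral vector $y$ with $\|y\|_1\le2n^2$, so the $\Phi_i$ have $O(S)$ scales. ∎

A pivot takes $O(m)$ arithmetic operations [9]. Combining Theorem 1 and Lemma 6, we obtain our first main result.

**Theorem 2.** *From any strongly feasible basis structure, the network simplex algorithm of [9] with Dantzig's rule performs $O(n^3m\,\mathcal US^5)$ pivots. It runs in $O(n^3m^2\,\mathcal U\log^5(m\mathcal{CUB}))$ time, and it is strongly polynomial whenever $\mathcal U$ is polynomially bounded in $m$.* ∎

The factor $\mathcal U$ cannot be replaced by a power of $\log\mathcal U$. To see this, give all edges of Zadeh's networks [17] fee zero, add a loop with cost zero, fee one, and capacity one, and set $B=\frac12$.

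## 5. A Lower Bound for Two Budgets

With two budgets, the vector of prices can rotate while the objective hardly changes, much as in the small cycling examples of Hall and McKinnon [6]. We use this rotation as a clock. The flow passes through one of three *registers*, each of which stores a number. Meanwhile, degenerate pivots erase a second register and write the next smaller number into the third, to which the flow then moves.

We describe the instance by three weight functions $w^0,w^1,w^2$, with superscripts taken modulo 3. The costs are $c=w^0$. The two fees are $b^1=w^1-w^0$ and $b^2=w^2-w^0$, and for now we require $b^1(x)=b^2(x)=0$. A flow is thus feasible if its three weights are equal. A basis consists of a spanning tree and two further edges. Its reduced costs are those of the unique combination $\sum_j\mu_jw^j$ with $\sum_j\mu_j=1$ that vanishes on the cycles in the basis.

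Ties for the leaving edge are broken by Cunningham's rule, which takes the last blocking edge when the cycle is traversed from its apex in the direction of the flow.

Let $N\ge2$, $n:=6N+5$, and
$$Z:=2^{N+2},\qquad A:=4NZ,\qquad H_i:=2A+3Z(i+1),\qquad M:=4nA^2 .$$
One unit of flow is sent from a source $s$ to the root $t$, and all capacities equal two. For $j\in\{0,1,2\}$, the register $R_j$ has its own nodes $o$, $p_0,\dots,p_{N-1}$, and $q_0,\dots,q_{N-1}$. We put $p_N:=t$. The edges of $R_j$ are the following, where $0\le i<N$.

| Kind | Edge | $w^j$ | $w^{j+1}$ | $w^{j+2}$ |
|---|---|---|---|---|
| entry | $e_j=(s,o)$ | $0$ | $-1$ | $-A$ |
| plain | $(o,p_0)$, $(p_i,q_i)$, $(q_i,p_{i+1})$ | $0$ | $0$ | $0$ |
| plain | $(p_i,p_{i+1})$ | $4\cdot2^i$ | $4\cdot2^i$ | $4\cdot2^i$ |
| parking | $(o,s)$ | $0$ | $-A-2$ | $2A$ |
| parking | $(p_i,o)$ | $0$ | $-3Z(N-i)$ | $3Z(i+1)$ |
| parking | $(q_i,p_{i+1})$ | $0$ | $-A-5$ | $H_i+2$ |
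| loop | $\ell_j=(t,t)$ | $M$ | $0$ | $0$ |

Our trees are directed towards $t$, so every other node *uses* exactly one outgoing edge. A node is *parked* if it uses its parking edge, and a register is parked if all its nodes are. A register *stores* $k\in\{0,\dots,2^N-1\}$ if all its nodes use plain edges and $p_i$ uses $(p_i,p_{i+1})$ exactly when bit $i$ of $k$ is one. The tree path from $o$ then has weight $4k$, and the tree paths from all nodes of the register have weights in $[0,Z)$.

A basis has *type* $(j,k)$ if

- $s$ uses $e_j$ and $R_j$ stores $k$,
- the loops $\ell_{j+1}$ and $\ell_{j+2}$ are basic, and
- all nonbasic edges have flow zero.

Its flow follows the tree path from $s$, and the two loops carry $1/M$ and $A/M$. The basis is therefore feasible, and its tree is strongly feasible. Its reduced costs are those of $w^j$. Let $h(p)$ be the $w^j$-weight of the tree path from $p$, and let $z:=h(s)=4k$. An edge $(p,q)$ has violation $h(p)-w^j(p,q)-h(q)$.

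Suppose that an edge $(p,q)$ enters, where $p$ is a node of $R_{j+1}$ or $R_{j+2}$ and the tree path from $q$ avoids $p$. The edge used by $p$ carries no flow and is the last blocking edge. So the pivot is degenerate and simply makes $p$ use $(p,q)$. All pivots in the next two lemmas are of this kind.

Call an edge *urgent* if its violation exceeds $A+4$. The loops and the edges of $R_j$ have violation less than $Z$. The labels in each of the other two registers depend on the rest of the tree only through $h(s)=z$ and $h(t)=0$. We may therefore follow these two registers separately, always pivoting on the most violated edge of the register as long as it is urgent. Dantzig's rule interleaves the two sequences and completes both before it chooses any other edge.

**Lemma 7.** *If $R_{j+2}$ stores $k+1$, its sequence of pivots ends with the register parked and all its violations at most $A+3$.*

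*Proof.* The relevant weights are in the middle weight column of the table. Initially, $(o,s)$ has violation $A+6$, the parking edges of the $q_i$ have violation $A+5$, and all other violations are below $A$. So $o$ parks first. From then on, $h(o)=z-A-2<0$, the entry edge has violation $A+3$, and $(o,p_0)$ has violation at most $3NZ<A$.

Any parked node $p_l$ has label $h(o)-3Z(N-l)$, and hence $h(p_l)\le h(p_{l+1})-3Z$. Its plain edges thus have violation at most $A+5-3Z$, whether or not $q_l$ is parked.

Now suppose that exactly $o$ and $p_0,\dots,p_{i-1}$ are parked, where $i<N$. For $l\ge i$, the plain edges leaving $p_l$ have violation below $Z$, and $(p_l,o)$ has violation
$$A+2+3Z(N-l)+(h(p_l)-z),\qquad\text{where } |h(p_l)-z|<Z .$$
This is largest for $l=i$ and exceeds $A+5$, so $p_i$ parks next. Once all $p_i$ are parked, the only urgent edges are the parking edges of the $q_i$, and they enter in some order. ∎

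**Lemma 8.** *If $R_{j+1}$ is parked and $k\ge1$, its sequence of pivots ends with the register storing $k-1$. At that point, $e_{j+1}$ has violation $A+4$ and all other violations in the register are below $Z$.*

*Proof.* The relevant weights are in the last column of the table. While $o$ is parked, we have $h(o)=z+2A$, and the entry edge has violation $-A$. A parked $p_i$ has label $z+H_i$, and a parked $q_i$ has label $h(p_{i+1})+H_i+2$. The parking edge of a node whose tree path consists of plain edges has negative violation.

We show that the pairs $p_i,q_i$ take their final edges in the order $i=N-1,\dots,0$. Suppose that this has happened for all indices above $i$ and that all other nodes are parked. Then $y:=h(p_{i+1})$ satisfies
$$z-y=4\bigl(1+((k-1)\bmod2^{i+1})\bigr).$$
For $l\le i$, the plain edge of $q_l$ has violation $H_l+2$. The edge $(p_i,p_{i+1})$ has violation $H_i+z-y-4\cdot2^i$. All other violations are below $Z$. Hence $(p_i,p_{i+1})$ enters if $z-y-4\cdot2^i>2$, which holds exactly when bit $i$ of $k-1$ is one. Otherwise, the plain edge of $q_i$ enters.

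In the first case, the only violation that rises to $Z$ or more is that of $(p_{i-1},p_i)$, or that of $(o,p_0)$ if $i=0$. It stays below $H_i$, so the plain edge of $q_i$ enters next. In the second case, $(p_i,q_i)$ now has the largest violation, namely $H_i+z-y$, and enters next. In both cases, the pair represents bit $i$ of $k-1$.

Finally, $(o,p_0)$ enters with violation $2A+4$. Then $h(o)=z-4$, which gives the stated violations. ∎

After both sequences are complete, $e_{j+1}$ is the unique edge of maximum violation.

**Lemma 9.** *The next two pivots are non-degenerate and lead to a basis of type $(j+1,k-1)$. The only change in the tree is that $e_{j+1}$ replaces $e_j$.*

*Proof.* Send $1-\alpha$ units along the path through $R_j$ and $\alpha$ units along the path through $R_{j+1}$. Without the loops, the weights $w^j,w^{j+1},w^{j+2}$ of this flow are
$$z-(A+4)\alpha,\qquad z-1-3\alpha,\qquad z-A+(A-5)\alpha .$$
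When $e_{j+1}$ enters, the loops $\ell_{j+1}$ and $\ell_{j+2}$ must therefore carry $(1-(A+1)\alpha)/M$ and $(A-(2A-1)\alpha)/M$. So $\ell_{j+1}$ is the only blocking edge, and it leaves at $\alpha=1/(A+1)$.

The new basis has $\mu_{j+2}=0$ and $(A+4)\mu_j+3\mu_{j+1}=0$, which gives $\mu_j=-3/(A+1)$. The loop $\ell_j$ thus has violation $3M/(A+1)>6nA$, while $\ell_{j+1}$ has negative violation. All other edges have weights of absolute value at most $3A$. Since $\sum_i|\mu_i|\le2$, their violations are at most $6nA$. Hence $\ell_j$ enters.

Now $\alpha$ increases further, and the loops $\ell_j$ and $\ell_{j+2}$ carry $((A+1)\alpha-1)/M$ and $(A-1-(A-2)\alpha)/M$. Both values remain strictly between zero and two up to $\alpha=1$. At that point, the blocking edges are those of the path through $R_j$, and the last of them is $e_j$. ∎

**Theorem 3.** *For every $N\ge2$, there is a minimum cost flow instance with two budgets, $6N+5$ nodes, and $15N+12$ edges on which Dantzig's rule with Cunningham's leaving edge rule performs at least $2^{N+1}-4$ non-degenerate pivots from a suitable starting basis. All capacities equal two, the fees are non-negative, and all data are integers with $O(N)$ bits. The bound holds for every way of breaking ties among entering edges.*

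*Proof.* Start with the basis of type $(0,2^N-2)$ in which $R_1$ is parked and $R_2$ stores $2^N-1$. Consider a basis of type $(j,k)$ with $k\ge1$ in which $R_{j+1}$ is parked and $R_{j+2}$ stores $k+1$. By Lemmas 7–9, it leads to a basis of the same form for $(j+1,k-1)$. This happens $2^N-2$ times, with two non-degenerate pivots each time.

It remains to turn the two equations into budgets with non-negative fees. We make three modifications, none of which changes the pivots.

1. Choose an integer $\kappa>\max_e|b^2_e|$ and replace the two fees by $\kappa b^1+b^2$ and $(\kappa+1)b^1+b^2$. This is an invertible row operation, after which the two fees of each edge have the same sign.
2. Reverse each edge with negative fees by substituting $2-x_e$ for $x_e$, and adjust the supplies and right-hand sides.
3. Subtract $\Lambda$ times the sum of the two fees from the costs, and relax both equations to upper bounds. The reduced costs of the edges are unchanged. Those of the two slack variables are the multipliers of the former equations plus $\Lambda$. Along our sequence these multipliers are $O(\kappa)$ in absolute value, so the slack variables never enter for a suitable $\Lambda=O(\kappa)$. ∎

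The same pivot sequence is valid if all capacities equal one, since every leaving edge is still a blocking edge. The ties are then no longer broken by Cunningham's rule. As Theorem 1 allows arbitrary leaving edges, it fails for two budgets even on unit-capacity networks.

## 6. Conclusion and Future Work

With one budget, the size of the costs and fees cannot make Dantzig's rule take more than $\mathcal U\cdot\operatorname{poly}(m)$ pivots. With two budgets, the rule can take $\mathcal B^{\Omega(1)}$ pivots on networks with $O(\log\mathcal B)$ edges and capacities two.

We do not expect the powers of $S$ in Theorems 1 and 2 to be tight, since we multiply worst cases that may not occur together. It also remains open whether the greatest-improvement and steepest-edge rules are polynomial on unit-capacity networks with one budget.
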